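# A CHARACTERIZATION OF THE SEMIALGEBRAIC CONSTRAINT SETS FOR WHICH THE SECOND-ORDER SUFFICIENT CONDITION IMPLIES STABILITY, AND ITS APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the closed semialgebraic sets $\Lambda$ for which the second-order sufficient condition, taken without a curvature term, guarantees stability in every $C^2$ program with the constraint $F(x,p)\in\Lambda$. They are exactly the sets that are locally supported by each of their regular normals. On such a set, the condition at a stationary pair gives an upper Hölder estimate for the primal part of nearby stationary pairs, without any constraint qualification. The best exponent valid for all data is a rational number greater than $1/2$. On every other closed semialgebraic set, some strongly convex function has an arc of stationary points. We also determine how far this class reaches beyond disjunctive programming. A closed semialgebraic set in $\Re^2$ is locally supported if and only if it is a finite union of convex sets. In $\Re^3$ the same holds with countable unions, but not with finite ones, and in $\Re^4$ it fails even with countable unions. As an application, equilibrium constraints governed by a closed convex semialgebraic set $K$ have the stability property for all data if and only if $K$ is polyhedral.

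**Key words.** mathematical program with geometric constraints, second-order sufficient condition, isolated stationary point, Hölder stability, semialgebraic set, union of convex sets

**AMS subject classifications.** 49K40, 90C31, 90C33, 14P10, 52A30

## 1. Introduction.

The object of this paper is the parametric program with geometric constraints

$$(\mathrm{MPGC}_p)\qquad \min_x\ f(x,p)\quad\text{s.t.}\quad F(x,p)\in\Lambda, \tag{1.1}$$

in which $f:\Re^{n_1+n_2}\to\Re$ and $F:\Re^{n_1+n_2}\to\Re^l$ are of class $C^2$ and $\Lambda\subseteq\Re^l$ is nonempty and closed. The set $\Lambda$ specifies a class of problems, such as nonlinear, conic, or complementarity constrained programs, and the data $(f,F)$ specify a member of the class. We are interested in stability theorems that hold for a whole class.

Robinson [17] proved such a theorem for closed convex cones. Under his constraint qualification, a stationary point is isolated if the Hessian of the Lagrangian is positive on the nonzero critical directions for every multiplier. For polyhedral cones he also obtained an upper Lipschitz estimate. Guo, Lin, and Ye [14] carried these results over to nonconvex sets. For isolatedness they replaced convexity by a sequential condition on $\Lambda$ alone, called (A1), which holds for convex sets and for the complementarity cone. In their setting the second-order condition need not imply local optimality [14, Example 3.2], but it still implies stability.

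Other work has concentrated on particular classes of sets. Finite unions of polyhedra are treated by Gfrerer and Klatte [11] and Mehlitz [16]. For nonpolyhedral convex sets, estimates with exponent $1/2$ are classical and Lipschitz estimates can fail [3, section 4.4 and Example 4.54]. Conditions under which an individual conic program is Lipschitz stable are given in [8, 20]. For curved nonconvex sets, second-order optimality conditions contain a curvature term [4, 13]. In the semialgebraic setting, Drusvyatskiy and Ioffe [10] related the stability of critical points to quadratic growth at local minimizers.

These results either assume a structure on $\Lambda$ or examine one problem at a time. Condition (A1) suggests a question that, as far as we know, has not been considered: *which sets $\Lambda$ admit Robinson's theorem, and must they be built from convex pieces?* We answer it for semialgebraic sets, with arbitrary $C^2$ data. The required property is that every regular normal supports $\Lambda$ locally. This property involves no limiting normals and no uniformity, yet it controls the limiting multipliers at every singular point of $\Lambda$.

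The paper is arranged as follows. Section 2 collects the tools. In section 3, we prove that local support is necessary and sufficient for the isolatedness theorem. We also prove a dichotomy: either no Hölder estimate holds for all data, or one holds with an exponent greater than $1/2$, for which we give an exact formula. In section 4, we compare locally supported sets with unions of convex sets and find different answers in dimensions two, three, and four. In particular, (A1) is necessary for semialgebraic sets in the plane but not in higher dimensions. Section 5 gives applications to equilibrium constraints and composite problems.

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_\delta(x)$ for the open ball, $\partial\Lambda$ for the boundary of $\Lambda$, and $a_+:=\max\{a,0\}$. The transposed Jacobian of $F$ in $x$ is $\nabla_xF$. A prime denotes differentiation in a scalar variable.

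## 2. Preliminaries.

This section fixes the terminology and records the known facts that we use.

**2.1. Variational analysis.** We follow [18]. For $b\in\Lambda$, let $\mathcal T_\Lambda(b)$ be the tangent cone. The *regular normal cone* $\widehat{\mathcal N}_\Lambda(b)$ is its polar. Put

$$\widehat\Gamma:=\operatorname{gph}\widehat{\mathcal N}_\Lambda,\qquad \Gamma:=\operatorname{cl}\widehat\Gamma .$$

Then $\Gamma$ is the graph of the *limiting normal cone* mapping $\mathcal N_\Lambda$. If $b$ is a point of $\Lambda$ nearest to $z$, then $z-b\in\widehat{\mathcal N}_\Lambda(b)$. By [18, Theorems 6.26 and 6.28],

$$y^Tu\le0\ \ \forall y\in\mathcal N_\Lambda(b)\quad\Longrightarrow\quad u\in\mathcal T_\Lambda(b). \tag{2.1}$$

**2.2. Stationarity for (MPGC$_p$).** Let $L(x,p;y):=f(x,p)+F(x,p)^Ty$ and

$$\mathcal M(x,p):=\{y\mid \nabla_xL(x,p;y)=0,\ (F(x,p),y)\in\Gamma\},\qquad \mathcal S(p):=\{x\mid\mathcal M(x,p)\ne\emptyset\}.$$

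The elements of $\mathcal S(p)$ are the *stationary points*, and $(x,y)$ is a *stationary pair* if $y\in\mathcal M(x,p)$.

DEFINITION 2.1 (see [14]). *Let $x^*\in\mathcal S(p^*)$ and $b^*:=F(x^*,p^*)$.*

(1) *The* second-order sufficient condition *(SOSC) holds at a stationary pair $(x^*,y^*)$ if $d^T\nabla_x^2L(x^*,p^*;y^*)d>0$ for all $d\neq0$ such that*
$$\nabla_xf(x^*,p^*)^Td\le0,\qquad \nabla_xF(x^*,p^*)^Td\in\mathcal T_\Lambda(b^*).$$
*The* strong SOSC *(SSOSC) holds at $x^*$ if the SOSC holds for every $y^*\in\mathcal M(x^*,p^*)$.*

(2) *The* no nonzero abnormal multiplier constraint qualification *(NNAMCQ) holds at $x^*$ if $y=0$ is the only $y\in\mathcal N_\Lambda(b^*)$ with $\nabla_xF(x^*,p^*)y=0$.*

(3) *The point $x^*$ is* multiplier-stable *if every sequence in $\mathcal S(p^*)\setminus\{x^*\}$ tending to $x^*$ has a subsequence that admits bounded multipliers.*

The NNAMCQ makes $\mathcal M$ locally bounded at $(x^*,p^*)$ [14, Theorem 3.1], and so implies multiplier-stability. By [14, Theorem 3.3], a multiplier-stable point satisfying the SSOSC is isolated in $\mathcal S(p^*)$ if $\Lambda$ has the following property.

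(A1) If $(b^k,y^k)\in\Gamma$ tends to $(b^*,y^*)$, then along a subsequence $(y^k)^T(b^*-b^k)\le0$ and $(y^*)^T(b^k-b^*)\le0$.

**2.3. Semialgebraic sets.** A set is *semialgebraic* if it is a finite union of solution sets of finite systems of polynomial equations and inequalities. A mapping is semialgebraic if its graph is. Sets defined from semialgebraic ones by first-order formulas are semialgebraic. In particular, $\widehat\Gamma$ and $\Gamma$ are semialgebraic when $\Lambda$ is. An *arc* is a semialgebraic analytic mapping on an open interval. We use the following standard facts [1, 9].

(S1) A semialgebraic set-valued mapping with nonempty values has a semialgebraic selection. A semialgebraic function of one variable is analytic outside a finite set. The members of a semialgebraic family of finite sets have bounded cardinality.

(S2) A semialgebraic function on $(0,\epsilon)$ either vanishes near $0$ or has a Puiseux expansion $ct^\theta+\cdots$, with $c\ne0$ and $\theta$ rational, which may be differentiated termwise. We call $\theta$ its *order*, and put $\theta=\infty$ in the first case. Only finitely many orders occur in a semialgebraic family, since the graphs lie on algebraic curves of bounded degree.

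(S3) A semialgebraic set has a finite stratification into connected semialgebraic analytic manifolds, compatible with any given semialgebraic subset. The frontier of a stratum meets only strata of lower dimension. Whitney's condition (a) holds: if points of one stratum tend to a point $z$ of the set and their tangent spaces converge, then the limit contains the tangent space at $z$ of the stratum of $z$.

(S4) Given finitely many semialgebraic subsets of $\Re^{n+1}$, there is a finite cylindrical decomposition of $\Re^n$ with the following property. Over each cell there are analytic semialgebraic functions $\varphi_1<\dots<\varphi_m$ such that each given set is, over that cell, a union of some of their graphs and some of the open bands into which these graphs cut the cylinder.

The next lemma is known. Part (i) comes from the projection formula of [2], and part (ii) is the semismooth\* property in the terminology of [12].

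LEMMA 2.1. *Let $\Lambda$ be closed and semialgebraic.*

(i) *Every arc $(b,y)$ in $\Gamma$ satisfies $y^Tb'=0$, and hence $(y')^Tb'=-y^Tb''$.*

(ii) *If $(b^k,y^k)\in\Gamma$ tends to $(b^*,y^*)$ and $(b^k-b^*)/\|b^k-b^*\|\to u$, then $(y^*)^Tu=0$.*

*Proof.* (i) Stratify $\Lambda$. A regular normal is orthogonal to the stratum of its base point. By condition (a), so is a limiting normal. Except at finitely many parameters, $b'$ is tangent to the stratum of $b$. The claim follows by continuity.

(ii) Suppose not. By (S1), there are $c>0$ and a bounded arc $(b,y)$ in $\Gamma$, defined for small $t>0$, with $\|b(t)-b^*\|=t$ and $|y(t)^T(b(t)-b^*)|\ge ct$. By (S2), $b'(t)$ and $(b(t)-b^*)/t$ have the same limit. This contradicts (i). $\square$

## 3. Stability analysis for (MPGC$_p$).

We begin with the property that will replace (A1).

DEFINITION 3.1. *A closed set $\Lambda$ is* locally supported *if, for every $(b^*,y)\in\widehat\Gamma$, there is $\delta>0$ such that*
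$$y^T(b-b^*)\le0\qquad\forall b\in\Lambda\cap\mathcal B_\delta(b^*).$$
*A set $\Sigma\subseteq\Re^l\times\Re^l$ is* monotone along arcs *if $(y')^Tb'\ge0$ for every arc $(b,y)$ in $\Sigma$.*

The radius $\delta$ may depend on both $b^*$ and $y$. A related notion is that of a locally convex-like set [7], which near $b^*$ lies in $b^*+\mathcal T_\Lambda(b^*)$.

LEMMA 3.1. *If a semialgebraic set $\Sigma$ is monotone along arcs, then so is its closure.*

*Proof.* Stratify $\operatorname{cl}\Sigma$ compatibly with $\Sigma$. A tangent vector $(u,w)$ of a stratum contained in $\Sigma$ is the velocity of an arc in that stratum, so $u^Tw\ge0$. By condition (a), every tangent vector of every stratum is a limit of such vectors. An arc in $\operatorname{cl}\Sigma$ is tangent to the strata except at finitely many parameters, and the claim follows by continuity. $\square$

We next show that local support is an infinitesimal form of monotonicity. No constraint qualification is assumed in (iii).

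THEOREM 3.1. *For a closed semialgebraic set $\Lambda$, the following are equivalent:*

(i) *$\Lambda$ is locally supported.*

(ii) *$\Gamma$ is monotone along arcs.*

(iii) *$\Omega:=\{x\mid Ax+a\in\Lambda\}$ is locally supported for every matrix $A$ and vector $a$.*

*Proof.* Clearly (iii) implies (i). Assume (i), and let $(b,y)$ be an arc in $\widehat\Gamma$. The function $\tau\mapsto y(t)^Tb(\tau)$ has a local maximum at $\tau=t$, so $y^Tb''\le0$. Lemmas 2.1(i) and 3.1 give (ii).

Assume (ii), and suppose that (iii) fails. After a translation, some $v\in\widehat{\mathcal N}_\Omega(0)$ does not support $\Omega$ locally. The semialgebraic function
$$m(t):=\max\{v^Tx\mid x\in\Omega,\ \|x\|=t\}$$
is then defined and positive on an interval $(0,t_0)$. Since $v$ is a regular normal, $m(t)=o(t)$. By (S2), we may decrease $t_0$ so that
$$m'>0\quad\text{and}\quad m''>0\quad\text{on }(0,t_0). \tag{3.1}$$
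For $\epsilon>0$, put
$$m_\epsilon(t):=\max\Big\{v^Tx-\frac1{2\epsilon}\|Ax+a-b\|^2\ \Big|\ \|x\|=t,\ b\in\Lambda\Big\}.$$
By compactness of the sphere, $m_\epsilon(t)\to m(t)$ as $\epsilon\downarrow0$. Choose maximizers $(x,b)$ semialgebraically in $(\epsilon,t)$. By (S1), outside a set of values of $t$ whose cardinality is bounded independently of $\epsilon$, the functions $x,b,m_\epsilon$ are $C^2$ in $t$ and the sign of $m_\epsilon'$ is locally constant. Hence some open interval $J\subseteq(0,t_0)$ contains no exceptional value for a sequence of $\epsilon\downarrow0$.

Fix such an $\epsilon$. On $J$, write $x=t\omega$ with $\|\omega\|=1$, and put $y:=(Ax+a-b)/\epsilon$. Since $b$ is a point of $\Lambda$ nearest to $Ax+a$, we have $(b,y)\in\widehat\Gamma$. The function
$$\xi\mapsto v^T\xi-\frac1{2\epsilon}\|A\xi+a-b(t)\|^2-m_\epsilon(\|\xi\|)$$
is nonpositive and vanishes at $x(t)$. Therefore $A^Ty=v-m_\epsilon'\omega$. Differentiate this identity and multiply by $x'=\omega+t\omega'$. Using $\omega^T\omega'=0$ and (ii), we obtain
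$$-m_\epsilon''-t\,m_\epsilon'\|\omega'\|^2=(y')^TAx'=(y')^Tb'+\epsilon\|y'\|^2\ge0 .$$
Thus $m_\epsilon$ is either decreasing or concave on $J$. In the limit along a subsequence, $m$ is nonincreasing or concave on $J$, contrary to (3.1). $\square$

COROLLARY 3.1. *The class of locally supported closed semialgebraic sets is closed under finite unions, finite products, finite intersections, and affine preimages. It contains every closed semialgebraic set satisfying* (A1).

*Proof.* A regular normal to a union is a regular normal to each piece containing the base point. The regular normal cone to a product is the product of the regular normal cones. Preimages are covered by Theorem 3.1, and an intersection is a preimage of a product under the diagonal mapping. Finally, (A1) gives $(y^k-y^*)^T(b^k-b^*)\ge0$ along a subsequence, which makes $\Gamma$ monotone along arcs. $\square$

For Lipschitz epigraphs, local support can be checked without examining the singular points.

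PROPOSITION 3.1. *Let $\psi:\Re^n\to\Re$ be locally Lipschitz and semialgebraic, and let $\psi$ be $C^2$ on a dense open semialgebraic set $U$. Then $\operatorname{epi}\psi$ is locally supported if and only if $\nabla^2\psi$ is positive semidefinite on $U$.*

*Proof.* Let $\Lambda:=\operatorname{epi}\psi$, and let $\Sigma\subseteq\widehat\Gamma$ consist of the pairs $((x,\psi(x)),(\nabla\psi(x),-1))$ with $x\in U$. Along an arc in $\Sigma$ we have $(y')^Tb'=(x')^T\nabla^2\psi(x)x'$. This proves necessity.

Conversely, if $\nabla^2\psi\succeq0$ on $U$, then $\operatorname{cl}\Sigma$ is monotone along arcs. Suppose that an arc $(b,y)$ in $\widehat\Gamma$ satisfies $y^Tb''>0$ on an interval. By the gradient formula [6, Theorem 2.5.1], $y(t)$ is a nonnegative combination of vectors $\eta$ with $(b(t),\eta)\in\operatorname{cl}\Sigma$. One of them satisfies $\eta^Tb''(t)>0$. By (S1), on a subinterval we obtain an arc $(b,\eta)$ in $\operatorname{cl}\Sigma\subseteq\Gamma$ with $(\eta')^Tb'=-\eta^Tb''<0$, which is impossible. Hence $\widehat\Gamma$ is monotone along arcs, and Lemma 3.1 and Theorem 3.1 apply. $\square$

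We now turn to stability. For $\alpha=1$, the following estimate is the primal part of the calmness estimate in [14, Theorem 4.2].

DEFINITION 3.2. *Let $\alpha\in(0,1]$. The set $\Lambda$ has* property $(\mathrm H_\alpha)$ *if, for all dimensions $n_1,n_2$, all $C^2$ data, every $p^*$, and every stationary pair $(x^*,y^*)$ at $p^*$ satisfying the SOSC, there are $\delta,\kappa>0$ such that*
$$\|x-x^*\|\le\kappa\|p-p^*\|^\alpha\quad\text{whenever }y\in\mathcal M(x,p),\ (x,y,p)\in\mathcal B_\delta(x^*,y^*,p^*). \tag{3.2}$$

The best exponent can be read off from $\Gamma$. Let $\pi=(P,b^*,y^*,c)$, where $P$ is an orthogonal projector in $\Re^l$, $b^*,y^*\in\Re^l$, and $c>0$. For $t>0$, let $E_\pi(t)$ be the compact set of all $(b,y)\in\Gamma$ such that
$$\|b-b^*\|=t,\quad\|y-y^*\|\le1,\quad\|P(y-y^*)\|\le t/c,\quad(b-b^*)^TP(y-y^*)\le-ct^2 .$$
Put
$$e_\pi(t):=\min\{\|(I-P)(b-b^*)\|\mid(b,y)\in E_\pi(t)\},$$
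with $e_\pi(t):=t$ if $E_\pi(t)=\emptyset$. For semialgebraic $\Lambda$, these functions form a semialgebraic family with $0\le e_\pi(t)\le t$. By (S2), the maximum
$$\theta(\Lambda):=\max_\pi\ (\text{order of }e_\pi) \tag{3.3}$$
exists, and it is either $\infty$ or a rational number not less than $1$.

Suppose that $e_\pi$ has order $\theta>1$. Selecting minimizers gives an arc $(b,y)$ in $\Gamma$, defined for small $t>0$, which tends to some $(b^*,y^0)\in\Gamma$ and satisfies
$$\begin{gathered}b(t)=b^*+tu+o(t),\qquad P(y(t)-y^0)=tw+o(t),\\ Pu=u,\qquad\|u\|=1,\qquad u^Tw<0,\qquad\|(I-P)(b(t)-b^*)\|\text{ has order }\theta.\end{gathered} \tag{3.4}$$

LEMMA 3.2. *Let $\Lambda$ be closed and semialgebraic. If $\Lambda$ is locally supported, then $\theta(\Lambda)<2$. Otherwise $\theta(\Lambda)=\infty$, and this value is attained with $P=I$.*

*Proof.* Suppose that (3.4) holds with $\theta\ge2$. By (S2), $Pb'\to u$, $Py'\to w$, and $(I-P)b'=O(t)$. Since $y$ is bounded, (S2) also gives $y'=o(1/t)$. Hence
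$$(y')^Tb'=(Py')^TPb'+(y')^T(I-P)b'\to u^Tw<0,$$
and $\Lambda$ is not locally supported by Theorem 3.1.

If $\Lambda$ is not locally supported, some arc in $\Gamma$ satisfies $y'(t_0)^Tb'(t_0)<0$. Take $\pi=(I,b(t_0),y(t_0),c)$ with $c$ small. The arc meets $E_\pi(t)$ for all small $t>0$, so $e_\pi$ vanishes near $0$. $\square$

The next lemma turns any arc as in (3.4) into a path of stationary pairs.

LEMMA 3.3. *Let an arc satisfy* (3.4)*. Put $V:=\operatorname{range}P$ and $x(t):=P(b(t)-b^*)$. Then there is a strongly convex $C^2$ function $f$ on $V$ such that $\nabla f(x(t))=-Py(t)$ for all small $t>0$.*

*Proof.* The operator $Q:=I-uu^T-ww^T/(u^Tw)$ on $V$ is positive definite and satisfies $Qu=-w$. Reparametrize the arc by $\tau:=u^Tx(t)=t+o(t)$, and put
$$q(\tau):=-P(y(\tau)-y^0)-Qx(\tau).$$
Then $q=o(\tau)$. By (S2), $q'=o(1)$, $q''=o(1/\tau)$, and $x'=O(1)$. For $\xi\in V$ with $\tau:=u^T\xi$ small and positive, define
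$$r(\xi):=\int_0^\tau q(s)^Tx'(s)\,ds+q(\tau)^T(\xi-x(\tau)).$$
Differentiation gives
$$\nabla r(\xi)=q+\big[(q')^T(\xi-x)\big]u,\qquad\nabla^2r(\xi)=q'u^T+u(q')^T+\big[(q'')^T(\xi-x)-(q')^Tx'\big]uu^T .$$
Thus $\nabla r(x(\tau))=q(\tau)$. On the cone $\{\xi\mid\|\xi\|\le2u^T\xi\}$ we have $r=o(\|\xi\|^2)$, $\nabla r=o(\|\xi\|)$, and $\nabla^2r=o(1)$.

Let $\chi$ be smooth on $V\setminus\{0\}$, positively homogeneous of degree zero, supported in this cone, and equal to $1$ near $u$. Then $\chi r$, extended by zero, is $C^2$ near $0$, and its value, gradient, and Hessian vanish at $0$. Let $\zeta$ be smooth, supported in the unit ball, and equal to $1$ near $0$. The Hessian of $\zeta(\xi/\rho)\chi(\xi)r(\xi)$ tends to zero uniformly as $\rho\downarrow0$. Hence, for small $\rho$,
$$f(\xi):=-(Py^0)^T\xi+\tfrac12\xi^TQ\xi+\zeta(\xi/\rho)\chi(\xi)r(\xi)$$
has the required properties. $\square$

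The following result needs no convexity, polyhedrality, constraint qualification, or local optimality.

THEOREM 3.2. *A closed semialgebraic set $\Lambda$ has property $(\mathrm H_\alpha)$ if and only if $\alpha\,\theta(\Lambda)\le1$. Consequently, if $\Lambda$ is locally supported, then the largest admissible exponent is the rational number $1/\theta(\Lambda)\in(1/2,1]$. Otherwise no exponent is admissible.*

*Proof.* Write $\theta:=\theta(\Lambda)$. Assume $(\mathrm H_\alpha)$. We may suppose that $\theta>1$. Take an arc satisfying (3.4) and the function $f$ of Lemma 3.3, and consider
$$\min_{x\in V}\ f(x)\quad\text{s.t.}\quad b^*+x+p\in\Lambda. \tag{3.5}$$
The pair $(x(t),y(t))$ is stationary for $p(t):=(I-P)(b(t)-b^*)$. Its limit $(0,y^0)$ is stationary for $p^*=0$ and satisfies the SOSC. Since $\|x(t)\|$ has order $1$ and $\|p(t)\|$ has order $\theta$, (3.2) gives $\alpha\theta\le1$.

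Conversely, let $\alpha\theta\le1$. Then $\theta<2$ by Lemma 3.2, and it suffices to prove $(\mathrm H_{1/\theta})$. Suppose that it fails at a pair $(x^*,y^*)$ satisfying the SOSC. Then there are $(x^k,y^k,p^k)\to(x^*,y^*,p^*)$ with $y^k\in\mathcal M(x^k,p^k)$ and
$$\tau_k:=\|x^k-x^*\|>0,\qquad\|p^k-p^*\|=o(\tau_k^\theta),\qquad(x^k-x^*)/\tau_k\to d.$$
Put $b^k:=F(x^k,p^k)$, $b^*:=F(x^*,p^*)$, $A:=\nabla_xF(x^*,p^*)^T$, and $W:=\nabla_x^2L(x^*,p^*;y^*)$. Since $1\le\theta<2$ and $y^k\to y^*$, Taylor's formula gives
$$b^k-b^*=A(x^k-x^*)+o(\tau_k^\theta), \tag{3.6}$$
$$0=\nabla_xL(x^k,p^k;y^k)=W(x^k-x^*)+A^T(y^k-y^*)+o(\tau_k). \tag{3.7}$$
By (3.6), $u:=Ad\in\mathcal T_\Lambda(b^*)$. Moreover, $(y^*)^Tu=0$, trivially if $u=0$ and by Lemma 2.1(ii) otherwise. Hence $\nabla_xf(x^*,p^*)^Td=0$, and the SOSC gives $d^TWd>0$.

Let $P$ project onto the range of $A$. Since $A^T=A^TP$ and $A^T$ is injective on that range, (3.7) shows that $P(y^k-y^*)/\tau_k$ tends to a vector $w$ with $A^Tw=-Wd$. Thus
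$$u^Tw=-d^TWd<0 .$$
In particular $u\ne0$, so $t_k:=\|b^k-b^*\|$ is comparable to $\tau_k$. It follows that $(b^k,y^k)\in E_\pi(t_k)$ for large $k$, where $\pi=(P,b^*,y^*,c)$ and $c$ is small. By (3.6), $e_\pi(t_k)=o(t_k^\theta)$. This contradicts (3.3). $\square$

We can now identify the semialgebraic sets for which the isolatedness theorems [17, Theorem 2.4] and [14, Theorem 3.3] remain true.

THEOREM 3.3. *For a closed semialgebraic set $\Lambda$, the following are equivalent:*

(i) *$\Lambda$ is locally supported.*

(ii) *$\Lambda$ has property $(\mathrm H_\alpha)$ for some $\alpha>1/2$.*

(iii) *For all $C^2$ data, every multiplier-stable point $x^*\in\mathcal S(p^*)$ satisfying the SSOSC is isolated in $\mathcal S(p^*)$.*

(iv) *For every strongly convex $C^2$ function $f$ on $\Re^l$, all points of $\{b\in\Lambda\mid-\nabla f(b)\in\mathcal N_\Lambda(b)\}$ are isolated.*

*If these conditions fail, then the set in* (iv) *contains a nonconstant arc for some such $f$.*

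*Proof.* Theorem 3.2 shows that (i) implies (ii). Assume (ii), and suppose that (iii) fails along a sequence $x^k\to x^*$ with $x^k\ne x^*$. By multiplier-stability, a subsequence has multipliers tending to some $y^*\in\mathcal M(x^*,p^*)$. The SOSC holds at $(x^*,y^*)$, and (3.2) with $p=p^*$ gives $x^k=x^*$, a contradiction. Next, (iv) is the case $F(x,p)=x$ of (iii), where the multiplier is $-\nabla f(x)$.

If (i) fails, Lemma 3.2 provides an arc satisfying (3.4) with $P=I$. In (3.5) we then have $p(t)\equiv0$. Hence $b^*$ and all the points $b(t)$ with $t$ small are stationary for $f(\cdot-b^*)$ on $\Lambda$, and (iv) fails. $\square$

Under a constraint qualification, the localization of the multipliers can be removed.

COROLLARY 3.2. *Let $\Lambda$ be closed, semialgebraic, and locally supported. If the NNAMCQ and SSOSC hold at $x^*\in\mathcal S(p^*)$, then there are $\delta,\kappa>0$ such that*
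$$\|x-x^*\|\le\kappa\|p-p^*\|^{1/\theta(\Lambda)}\qquad\forall p\in\mathcal B_\delta(p^*),\ \forall x\in\mathcal S(p)\cap\mathcal B_\delta(x^*).$$

*Proof.* A sequence violating the estimate with $\kappa=k$ and $\delta=1/k$ has bounded multipliers. Any cluster point $y^*$ of these lies in $\mathcal M(x^*,p^*)$, and Theorem 3.2 at $(x^*,y^*)$ gives a contradiction. $\square$

The following example shows that the threshold $1/2$ cannot be raised and that semialgebraicity cannot simply be dropped.

*Example* 3.1. For rational $k>1$, consider the convex cone
$$\Lambda:=\{(r,s,z)\mid r,z\ge0,\ |s|^k\le zr^{k-1}\}.$$
The arc
$$b(t)=(t,\ t^{1+1/k},\ t^2),\qquad y(t)=(-(k-1)t,\ kt^{1-1/k},\ -1)$$
lies in $\Gamma$. Taking $b^*=0$, $y^*=(0,0,-1)$, and $P$ the projector onto the $(r,z)$-plane gives $\theta(\Lambda)\ge1+1/k$. Hence the best exponent tends to $1/2$ as $k\downarrow1$.

The set $\{0\}\cup\{1/j\mid j=1,2,\dots\}\subseteq\Re$ is locally supported but not semialgebraic. All its points are stationary for $f(x)=x^2$, so $0$ is not an isolated stationary point.

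## 4. Convex decompositions of locally supported sets.

Every finite union of closed convex sets satisfies (A1). Indeed, a limiting normal to the union is normal to one of the pieces containing its base point, and along a subsequence the piece is fixed. In this section we ask whether, conversely, the sets in Theorem 3.3 must decompose into convex pieces.

THEOREM 4.1. *Let $\Lambda\subseteq\Re^l$ be closed and semialgebraic.*

(i) *If $\Lambda$ is a countable union of convex sets, then it is locally supported.*

(ii) *If $l\le2$, then $\Lambda$ is locally supported if and only if it is a finite union of closed convex sets. Both conditions are then equivalent to* (A1).

(iii) *If $l=3$, then $\Lambda$ is locally supported if and only if it is a countable union of convex sets.*

We first record a simple observation, and then treat the curves in $\Lambda$, which are the main difficulty in (iii).

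*Remark* 4.1. Suppose that a locally supported set contains the graph of a $C^2$ function $\varphi$ on an open set, and that near each point of the graph it lies in the epigraph of $\varphi$. Then $(\nabla\varphi,-1)$ is a regular normal. Hence $\varphi$ lies locally above its tangent planes, and $\nabla^2\varphi\succeq0$. With the hypograph in place of the epigraph, we get $\nabla^2\varphi\preceq0$.

LEMMA 4.1. *Let $\Lambda\subseteq\Re^3$ be closed, semialgebraic, and locally supported. Then every arc in $\Lambda$ has a subarc whose convex hull lies in $\Lambda$.*

*Proof.* There is nothing to prove if the arc lies on a line. Otherwise, after passing to a subarc and changing affine coordinates, it has the form
$$b(r)=(r,\beta(r),\gamma(r)),\quad r\in J,\qquad\beta''>0.$$
Put $k:=\gamma''/\beta''$ and $h(r,s):=\gamma(r)+k(r)(s-\beta(r))$. For a point $(r,s,z)$ with $r\in J$, use the coordinates
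$$r,\qquad\nu:=s-\beta(r),\qquad\omega:=z-h(r,s).$$
The arc is given by $\nu=\omega=0$, and $b''=\beta''\,(0,1,k)$ points along the positive $\nu$-axis.

By (S4), we may shrink $J$ and choose $c>0$ so that, over $R:=\{r\in J,\ 0<\nu<c\}$, the boundary $\partial\Lambda$ consists of finitely many disjoint analytic graphs $\omega=\omega_i(r,\nu)$. Shrinking $J$ and $c$ further, we may assume that for some rational $\rho>1$ each graph satisfies
$$\text{either}\quad|\omega_i|\le\nu^\rho\ \text{ on }R\qquad\text{or}\qquad|\omega_i|>c\nu\ \text{ on }R. \tag{4.1}$$
To see this, note that $\lim_{\nu\downarrow0}|\omega_i|/\nu\in[0,\infty]$ is semialgebraic in $r$. On a subinterval it is either zero or bounded away from zero. Since only finitely many orders occur, one of the inequalities in (4.1) then holds for $0<\nu<\eta(r)$, with $\eta$ positive and semialgebraic. Such an $\eta$ is bounded away from zero on a further subinterval.

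*Case* 1: *some graph satisfies the first inequality in* (4.1). In the original coordinates this graph is $z=\varphi(r,s)$, where $\varphi=h+O(\nu^\rho)$. Each adjacent band is connected and misses $\partial\Lambda$, and at least one of them lies outside $\Lambda$. By Remark 4.1, after replacing $z$ by $-z$ if necessary, $\nabla^2\varphi\succeq0$.

Let $B$ be a small open disc centered on the curve $s=\beta(r)$. Then $\varphi$ extends continuously to a convex function on the convex set $D:=B\cap\{s\ge\beta(r)\}$. At each point $(r_0,\beta(r_0))\in B$, it has the same linearization $\ell_{r_0}$ as $h$, because $\rho>1$. Hence $\varphi\ge\ell_{r_0}$ on $D$. In particular,
$$\Delta(r):=\gamma(r)-\ell_{r_0}(r,\beta(r))\ge0\quad\text{for }r\text{ near }r_0 .$$
But $\Delta$, $\Delta'$, and $\Delta''$ vanish at $r_0$, while $\Delta'''(r_0)=k'(r_0)\beta''(r_0)$. Thus $k'(r_0)=0$ for all such $r_0$. So $k$ is constant, $h$ is affine, and $h=\ell_{r_0}$.

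Now $\varphi-h$ is convex and nonnegative on $D$ and vanishes on the curve $s=\beta(r)$. It therefore vanishes on the convex hull of the part of this curve in $B$. The convex hull of the corresponding subarc lies on the graph of $\varphi$, and hence in $\Lambda$.

*Case* 2: *no graph satisfies the first inequality in* (4.1). The connected set
$$Z:=\{r\in J,\ 0<\nu<c,\ |\omega|\le c\nu\}$$
then misses $\partial\Lambda$. For all but finitely many $r$, every $y\in\mathcal N_\Lambda(b(r))$ satisfies $y^Tb''(r)\le0$. Otherwise (S1) would give an arc in $\Gamma$ with $(y')^Tb'=-y^Tb''<0$, contrary to Theorem 3.1. By (2.1), $b''(r)\in\mathcal T_\Lambda(b(r))$ for such $r$. Hence $\Lambda$ meets $Z$, and so $Z\subseteq\Lambda$.

Take a convex combination $\sum_j\lambda_jb(r_j)$ with all $r_j$ in a short subinterval, and put $\bar r:=\sum_j\lambda_jr_j$ and $\phi:=\gamma-k(\bar r)\beta$. Its coordinates are $\bar r$ and
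$$\nu=\sum_j\lambda_j\beta(r_j)-\beta(\bar r),\qquad\omega=\sum_j\lambda_j\phi(r_j)-\phi(\bar r).$$
If the subinterval is short enough, then $0\le\nu<c$ and $|\phi''|=|k-k(\bar r)|\beta''\le c\beta''$ on it. Jensen's inequality for $c\beta\pm\phi$ gives $|\omega|\le c\nu$. The point therefore lies on the arc or in $Z$, and hence in $\Lambda$. $\square$

*Proof of Theorem* 4.1. (i) We may take the convex pieces to be closed. Suppose that an arc $(b,y)$ in $\widehat\Gamma$ satisfies $(y')^Tb'<0$ on an interval. By Baire's theorem, $b$ maps a subinterval into a single piece $C$. There $y\in\mathcal N_C(b)$, which contradicts the monotonicity of $\mathcal N_C$. Lemma 3.1 and Theorem 3.1 now apply.

(ii) The case $l=1$ is immediate. Let $\Lambda\subseteq\Re^2$ be locally supported, and apply (S4). Over a cell that is a point, $\Lambda$ is a finite union of intervals. Over an open interval, it is a finite union of sets $\{\varphi(r)\le s\le\tilde\varphi(r)\}$ separated by bands outside $\Lambda$, where $\varphi$ and $\tilde\varphi$ are analytic or infinite. By Remark 4.1, a finite $\varphi$ is convex and a finite $\tilde\varphi$ is concave. The closures of these sets give the decomposition. The remaining implications follow from the opening paragraph of this section and Corollary 3.1.

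(iii) Let $\Lambda\subseteq\Re^3$ be locally supported, and stratify $\partial\Lambda$. Near a point of a two-dimensional stratum, $\partial\Lambda$ is an analytic graph in suitable coordinates, and at least one side of it lies outside $\Lambda$. By Remark 4.1, the point has a convex neighborhood relative to $\Lambda$. So does every interior point, and countably many of these neighborhoods cover all such points.

The rest of $\Lambda$ is a finite union of points and images of arcs. For such an arc $b$, consider the parameters having a neighborhood $J$ with $\operatorname{conv}b(J)\subseteq\Lambda$. They form a semialgebraic set by Carathéodory's theorem, and this set is dense by Lemma 4.1. Its complement is therefore finite. Hence countably many sets $\operatorname{conv}b(J)$, together with finitely many points, cover the arc. The converse is (i). $\square$

Our first example shows that part (ii) fails in $\Re^3$. Thus (A1) is not necessary for the conclusion of [14, Theorem 3.3].

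*Example* 4.1. Let $\Lambda:=\operatorname{epi}\psi\subseteq\Re^3$, where
$$\psi(r,s):=s^2+8\big(\tfrac18r^2-|s-r^2|\big)_+^2 .$$
Put $\psi_k:=s^2+8(s-kr^2)^2$. Then $\psi=\psi_{7/8}$ for $\frac78r^2\le s\le r^2$, $\psi=\psi_{9/8}$ for $r^2\le s\le\frac98r^2$, and $\psi=s^2$ elsewhere. In the first two regions $s-kr^2\le r^2/8$, so
$$\partial_s^2\psi_k=18,\qquad\det\nabla^2\psi_k=64k\big[2kr^2-9(s-kr^2)\big]\ge0 .$$
By Proposition 3.1, $\Lambda$ is locally supported.

On the parabola $s=r^2$, the gradient of $\psi_{7/8}$ yields the points
$$b=\big(r,\ r^2,\ \tfrac98r^4\big),\qquad y=\big(-\tfrac72r^3,\ 4r^2,\ -1\big)$$
of $\Gamma$. They converge as $r\downarrow0$, with $b\to0$, and $y^T(0-b)=\frac58r^4>0$. Hence (A1) fails at the origin. In particular, $\Lambda$ is not a finite union of convex sets near that point.

The second example shows that part (iii) fails in $\Re^4$, and hence, by taking products, in every higher dimension. The idea of cutting chords that lie on the boundary of a four-dimensional convex set comes from combinatorial convexity; see Kojman, Perles, and Shelah [15] and also [5]. Here a single semialgebraic cut meets every chord of a curve and preserves local support.

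*Example* 4.2. For $m\in\Re^4$, put $m_0:=1$ and
$$v:=m_2-m_1^2,\quad c_3:=m_3-3m_1m_2+2m_1^3,\quad c_4:=m_4-4m_1m_3+6m_1^2m_2-3m_1^4 .$$
These are the central moments associated with $m$. When $v>0$, let $s:=c_3/v^{3/2}$ and $k:=c_4/v^2$ be the skewness and kurtosis. Let $K$ be the closed convex set of all $m$ for which the matrix $(m_{i+j})_{i,j=0}^2$ is positive semidefinite. It contains the curve $\xi(\tau):=(\tau,\tau^2,\tau^3,\tau^4)$, on which $v=0$.

A substitution $\tau\mapsto\mu+\sigma\tau$ with $\sigma>0$ induces an affine automorphism of $\Re^4$ that preserves $K$, $s$, and $k$. These automorphisms move any point with $v>0$ to $(0,1,s,k)$. It follows that, where $v>0$, the set $K$ is described by Pearson's inequality $k\ge1+s^2$. For small $\epsilon>0$, define the closed semialgebraic set
$$\Lambda:=K\setminus\{m\mid v>0,\ k<1+s^2+(\epsilon-|s|)_+^2\}.$$
It contains the curve $\xi$. The midpoint of two distinct points of this curve has $v>0$, $s=0$, and $k=1$, so it is not in $\Lambda$. Every convex subset of $\Lambda$ thus contains at most one point of the curve. Hence $\Lambda$ is not a countable union of convex sets.

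We show that $\Lambda$ is nevertheless locally supported. First let $m^*\in\Lambda$ satisfy $v(m^*)=0$. For every $m\in K$, the point $m+(0,0,0,\epsilon^2v(m)^2)$ lies in $\Lambda$, and $v(m)^2=O(\|m-m^*\|^2)$. Hence $\mathcal T_\Lambda(m^*)=\mathcal T_K(m^*)$. Every regular normal to $\Lambda$ at $m^*$ therefore supports $K$, which contains $\Lambda$.

At points with $v>0$, we may assume by invariance that $m_1=0$ and $m_2=1$. Locally, $\Lambda$ is the epigraph $\{m_4\ge\Phi(m_1,m_2,m_3)\}$, where
$$\Phi:=\Phi_0+\big(\epsilon v-|c_3|v^{-1/2}\big)_+^2,\qquad\Phi_0:=4m_1m_3-6m_1^2m_2+3m_1^4+v^2+c_3^2/v .$$
The function $\Phi_0$ is convex, since it describes $K$. Put $\Phi_\pm:=\Phi_0+(\epsilon v\pm c_3v^{-1/2})^2$. For $\epsilon=0$, the quadratic term in the Taylor expansion of $\Phi_\pm$ at $(0,1,0)$, in the increment $d$, is
$$d_2^2+(d_3-d_1)^2+(d_3-3d_1)^2,$$
which is positive definite. By continuity, for small $\epsilon>0$ both $\Phi_\pm$ have positive definite Hessians at all points $(0,1,s)$ with $|s|\le\epsilon$. Near $(0,1,s)$ there are four cases:

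– if $|s|>\epsilon$, then $\Phi=\Phi_0$;

– if $0<|s|<\epsilon$, then $\Phi$ is one of $\Phi_\pm$;

– if $|s|=\epsilon$, then $\Phi$ has a Lipschitz gradient and an almost everywhere positive semidefinite Hessian, so it is convex;

– if $s=0$, then $\Phi=\min\{\Phi_+,\Phi_-\}$.

In each case, $\Lambda$ is locally a union of at most two closed convex sets. Thus $\Lambda$ is locally supported, and it satisfies all the conditions of Theorem 3.3.

## 5. Applications to equilibrium constraints and composite problems.

Let $K\subseteq\Re^m$ be a nonempty closed convex set, and consider the problem
$$\min_x\ f(x,p)\quad\text{s.t.}\quad g(x,p)\le0,\quad h(x,p)=0,\quad-H(x,p)\in\mathcal N_K(G(x,p)) \tag{5.1}$$
with $C^2$ data. It is the case of (1.1) in which
$$F:=(g,h,G,-H),\qquad\Lambda_K:=\Re_-^{m_1}\times\{0\}^{m_2}\times\operatorname{gph}\mathcal N_K .$$
For $K=\Re^m_+$, this is the program with equilibrium constraints studied in [14, section 5], and stationarity means M-stationarity. The polyhedral half of the next theorem is essentially known [11, 14]. The other half shows that, among semialgebraic sets $K$, there is no further case, even with a weaker exponent.

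THEOREM 5.1. *Let $K$ be nonempty, closed, convex, and semialgebraic. If $K$ is polyhedral, then $\Lambda_K$ has property $(\mathrm H_1)$. Otherwise, some problem* (5.1) *with a strongly convex objective has a nonconstant arc of stationary points, at each of which the NNAMCQ and SSOSC hold.*

*Proof.* If $K$ is polyhedral, then $\Lambda_K$ is a finite union of polyhedra. Suppose that an arc satisfies (3.4). Near $0$, the set $\Lambda_K-b^*$ coincides with a finite union $T$ of polyhedral cones. Near $u$, the set $T$ is invariant under translations along $u$, since only the inequalities active at $u$ matter there. As $y(t)\in\mathcal N_T((b(t)-b^*)/t)$, we get $u^Ty(t)=0$ for small $t$. Hence $u^Tw=0$, a contradiction. So $\theta(\Lambda_K)=1$, and Theorem 3.2 applies.

By Theorem 3.3, with $F$ the identity, it remains to show that $K$ is polyhedral whenever $\Lambda_K$ is locally supported. Let $\Pi$ be the projection onto $K$. Since $a=\Pi(z)$ means $(a,z-a)\in\operatorname{gph}\mathcal N_K$, the graph of $\Pi$ is an affine preimage of $\Lambda_K$. It is therefore locally supported.

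The mapping $\Pi$ is analytic on a dense open semialgebraic set $U$, which has finitely many components. Over $U$ the graph is a manifold, and each normal vector and its negative support it locally. Hence $\Pi$ is affine on each component of $U$. Thus $\Pi$ is a continuous selection of finitely many affine mappings, and so it is affine on each member of a finite polyhedral subdivision [19, section 2.2]. The convex set $K=\Pi(\Re^m)$ is then a finite union of polyhedra, and hence is polyhedral. $\square$

The second alternative applies, for instance, to second-order cones of dimension at least three and to positive semidefinite cones of order at least two.

Our second application concerns the minimization of $f(x,p)+\psi(F(x,p))$. Call $x$ stationary with multiplier $y$ if $\nabla_xL(x,p;y)=0$ and $y$ is a limiting subgradient of $\psi$ at $F(x,p)$. We write $\psi'(b;u)$ for the directional derivative. No condition is imposed below on how the smooth pieces of $\psi$ meet.

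COROLLARY 5.1. *Let $\psi:\Re^l\to\Re$ be locally Lipschitz and semialgebraic, with $\nabla^2\psi\succeq0$ almost everywhere. There is $\alpha>1/2$, depending only on $\psi$, with the following property. Let $f,F$ be $C^2$ and let $x^*$ be stationary for $p^*$. Suppose that $d^T\nabla_x^2L(x^*,p^*;y)d>0$ for every multiplier $y$ and every $d\ne0$ such that*
$$\nabla_xf(x^*,p^*)^Td+\psi'\big(F(x^*,p^*);\nabla_xF(x^*,p^*)^Td\big)\le0 .$$
*Then there is $\kappa>0$ such that $\|x-x^*\|\le\kappa\|p-p^*\|^\alpha$ whenever $x$ is stationary for $p$ and $(x,p)$ is near $(x^*,p^*)$.*

*Proof.* Minimize $f(x,p)+z$ over $(x,z)$ subject to $(F(x,p),z)\in\operatorname{epi}\psi$. This set is locally supported by Proposition 3.1. The multipliers are the vectors $(y,-1)$. The NNAMCQ holds because a Lipschitz epigraph has no nonzero horizontal normal. A nonzero critical direction $(d,\zeta)$ has $d\ne0$ and satisfies the displayed inequality, so the SSOSC holds. Now apply Corollary 3.2. $\square$

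## 6. Concluding remarks.

Among closed semialgebraic sets, local support is exactly what the second-order sufficient condition needs in order to imply stability for all data. The resulting class is closed under finite unions, finite intersections, finite products, and affine preimages. From dimension four on, it contains sets that are not countable unions of convex sets.

Three matters are not settled here. Our estimates concern the primal variable and not the distance to the multiplier set. Formula (3.3) identifies the sets with a Lipschitz estimate by the condition $\theta(\Lambda)=1$, but we have not given a geometric description of them. Finally, by Example 3.1, a characterization for arbitrary closed sets would need more than local support.
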